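# A short convergence proof for a shrinking projection method for the split common null point problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuyen, Ha and Thuy proved that a parallel shrinking projection method with ε-enlargements converges strongly for every consistent split common null point problem with finitely many maximal monotone operators on uniformly convex and smooth Banach spaces. We give a short, elementary proof of their theorem. Both cutting half-spaces are written as bounds on residuals, and these bounds are evaluated at the limit of the iterates and at one solution. The proof needs no Mosco convergence, no demiclosedness theorem and no preliminary bounds on the auxiliary sequences. We keep the original assumptions on the parameters, except that the step sizes need not be bounded away from zero.

**Keywords** Split common null point problem · Shrinking projection method · Maximal monotone operator · ε-enlargement

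**Mathematics Subject Classification (2010)** 47H05 · 47J25 · 90C25

## 1 Introduction

Let $E$ and $F$ be real, uniformly convex and smooth Banach spaces with normalized duality mappings $J_E$ and $J_F$. Let $T:E\to F$ be bounded and linear, with adjoint $T^*$. Given maximal monotone operators $A_1,\dots,A_N:E\to2^{E^*}$ and $B_1,\dots,B_M:F\to2^{F^*}$, the split common null point problem asks for a point of

$$S=\Big(\bigcap_{i=1}^N A_i^{-1}0\Big)\cap T^{-1}\Big(\bigcap_{j=1}^M B_j^{-1}0\Big).\tag{1}$$

We work in this setting throughout, and we always assume that $S\neq\emptyset$.

The problem was posed in Hilbert spaces by Byrne, Censor, Gibali and Reich [4], and it contains the split feasibility problem of Censor and Elfving [5]. For $N=M=1$, versions involving Banach spaces were treated by the hybrid projection method in [13], and by the shrinking projection method of Takahashi, Takeuchi and Kubota [14] in [6, 12].

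In 2019, Tuyen, Ha and Thuy [16] treated arbitrary $N$ and $M$. Their scheme allows the resolvents to be evaluated inexactly, by means of the enlargements $A^\varepsilon$ recalled in Section 2.

**Algorithm 1** [16] Fix parameters $\lambda_n,\mu_n,r_n>0$ and $\varepsilon_n\ge0$. Start from $C_0=E$ and $x_0\in E$. Given $C_n$ and $x_n$, take points $y_{j,n}$ and $z_{j,n}$, $j=1,\dots,M$, with

$$0\in J_F(y_{j,n}-Tx_n)+\mu_nB_j^{\varepsilon_n}y_{j,n},\tag{2}$$

$$z_{j,n}=x_n-r_nJ_E^{-1}T^*J_F(Tx_n-y_{j,n}).\tag{3}$$

Let $j_n$ maximize $\|z_{j,n}-x_n\|$, and put $z_n=z_{j_n,n}$. Take points $t_{i,n}$, $i=1,\dots,N$, with

$$0\in J_E(t_{i,n}-z_n)+\lambda_nA_i^{\varepsilon_n}t_{i,n}.\tag{4}$$

Let $i_n$ maximize $\|t_{i,n}-z_n\|$, and put $t_n=t_{i_n,n}$. Finally, set

$$\begin{aligned}
D_n&=\{z\in E:\langle x_n-z,J_E(x_n-z_n)\rangle\ge r_n\|Tx_n-y_{j_n,n}\|^2-r_n\mu_n\varepsilon_n\},\\
C_{n+1}&=\{z\in C_n:\langle t_n-z,J_E(z_n-t_n)\rangle\ge-\lambda_n\varepsilon_n\}\cap D_n,\\
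x_{n+1}&=P_{C_{n+1}}x_0.
\end{aligned}$$

Their main result reads as follows.

**Theorem 1.1** [16, Theorem 3.4] *Let $T\ne0$ and $\varepsilon_n>0$. Assume that*

*(C1) $\lambda_n,\mu_n,r_n\ge a$ for some $a>0$ and all $n$, and $\sup_nr_n<\infty$;*

*(C2) $(\lambda_n+\mu_n)\varepsilon_n\to0$.*

*Then the iterates $x_n$ of Algorithm 1 converge strongly to $P_Sx_0$.*

The only proof of this theorem known to us is the original one, which consists of a lemma and ten steps. It identifies the Mosco limit [9] of $\{C_n\}$ and applies a theorem of Tsukada [15], an approach to shrinking projections that goes back to Kimura and Takahashi [8]. It then bounds the three families $\{y_{j,n}\}$, $\{z_{j,n}\}$ and $\{t_{i,n}\}$ in turn, shows that the residuals vanish, and concludes with the demiclosedness theorem of Burachik and Svaiter [3]. This suggests two questions.

**Question 1.** Does Theorem 1.1 follow directly from the definitions of uniform convexity and maximal monotonicity?

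**Question 2.** Are both bounds on $r_n$ in (C1) needed?

We answer the first question affirmatively. For the second, we show that the lower bound can be dropped and the upper bound cannot. The main point is that $r_n$ cancels from the definition of $D_n$, after which the two cuts have the same form. Each bounds a residual by a distance to an arbitrary point of $C_{n+1}$, up to an error controlled by (C2). Taking that point to be the limit of the iterates makes all three boundedness steps unnecessary.

The individual ingredients are known. Lemma 3.1 is the classical midpoint argument for uniformly convex spaces (see [7]), and a direct Cauchy argument for shrinking Bregman projections appears, for example, in [18]. The computation in Proposition 3.2 and the elementary estimate (5) occur in [16]. Pairing with a fixed solution to recover a residual from its image under $T^*$ is a familiar device for split problems (see, e.g., [17]). Our contribution is the shorter route through these ingredients, all of which we prove.

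Section 2 fixes the definitions, and Section 3 contains the proof. Section 4 records consequences for three special problems. Section 5 gives the example for Question 2.

## 2 Preliminaries

Let $X$ stand for $E$ or $F$. Uniform convexity means that for each $\eta\in(0,2]$ there is $\delta>0$ such that

$$\|x\|\le1,\quad\|y\|\le1,\quad\|(x+y)/2\|>1-\delta\quad\Longrightarrow\quad\|x-y\|<\eta.$$

Each non-empty closed convex set $C\subset X$ contains exactly one point nearest to a given $x\in X$. It is denoted by $P_Cx$.

The duality mapping $J=J_X$ is a bijection of $X$ onto $X^*$. It satisfies $\langle x,Jx\rangle=\|x\|^2$, $\|Jx\|=\|x\|$ and $J(cx)=cJx$ for $c\in\mathbb R$. Since $\langle w,Ju\rangle\le\frac12\|w\|^2+\frac12\|u\|^2$, we have

$$\|u\|^2\le\langle w,Ju\rangle+c\quad\Longrightarrow\quad\|u\|^2\le\|w\|^2+2c.\tag{5}$$

An operator $A:X\to2^{X^*}$ with graph $G(A)$ is monotone if $\langle w-x,w^*-x^*\rangle\ge0$ for all $(w,w^*),(x,x^*)\in G(A)$. It is maximal monotone if, in addition, no pair can be added to $G(A)$ without destroying monotonicity. For such an operator, therefore,

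$$0\in Az\quad\Longleftrightarrow\quad\langle w-z,w^*\rangle\ge0\ \text{ for all }(w,w^*)\in G(A).\tag{6}$$

In particular, $A^{-1}0$ is closed and convex, and hence so is $S$.

For $\varepsilon\ge0$, the ε-enlargement [2, 3] of a maximal monotone operator $A$ is

$$A^\varepsilon x=\{x^*\in X^*:\langle w-x,w^*-x^*\rangle\ge-\varepsilon\ \text{ for all }(w,w^*)\in G(A)\}.$$

Thus $Ax=A^0x\subset A^\varepsilon x$.

By the surjectivity theorem of Browder and Rockafellar [1, 11], for each $x\in X$ and $\lambda>0$ there is a unique $y$ with $0\in J(y-x)+\lambda Ay$. The map $x\mapsto y$ is the metric resolvent of $A$. We need this theorem only to know that (2) and (4) have solutions.

## 3 Main results

We replace (C1) by the weaker condition

(C1′) $\lambda_n,\mu_n\ge a$ for some $a>0$ and all $n$, and $\sup_nr_n<\infty$.

We begin with the fact that makes the iterates converge.

**Lemma 3.1** *Let $C_0\supset C_1\supset\cdots$ be closed convex subsets of $E$ with a common point, and let $x\in E$. Then $x_n=P_{C_n}x$ converges strongly to a point of $\bigcap_nC_n$.*

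*Proof* The numbers $d_n=\|x_n-x\|$ are non-decreasing and bounded, so they have a limit $d$. If $d=0$, then $x_n=x$ for all $n$, and we are done.

Otherwise, fix $\eta\in(0,2]$ and the corresponding $\delta$. Take $n$ so large that $d_n>(1-\delta)d$, and let $m\ge n$. The vectors $(x_n-x)/d$ and $(x_m-x)/d$ lie in the unit ball. Because $(x_n+x_m)/2\in C_n$, their midpoint has norm at least $d_n/d>1-\delta$. Hence $\|x_n-x_m\|<\eta d$, and $\{x_n\}$ is a Cauchy sequence. Each closed set $C_n$ contains a tail of this sequence, and therefore its limit. □

Now consider Algorithm 1, and denote its residuals by

$$u_{j,n}=Tx_n-y_{j,n},\qquad v_{i,n}=z_n-t_{i,n}.$$

In this notation, (2), (4) and (3) say, respectively, that

$$\langle w-y_{j,n},\,w^*-\mu_n^{-1}J_Fu_{j,n}\rangle\ge-\varepsilon_n\quad\text{for all }(w,w^*)\in G(B_j),\tag{7}$$

$$\langle w-t_{i,n},\,w^*-\lambda_n^{-1}J_Ev_{i,n}\rangle\ge-\varepsilon_n\quad\text{for all }(w,w^*)\in G(A_i),\tag{8}$$

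$$J_E(x_n-z_{j,n})=r_nT^*J_Fu_{j,n}.\tag{9}$$

The proof rests on the following two affine conditions on a point $z\in E$:

$$\|u_{j,n}\|^2\le\langle x_n-z,T^*J_Fu_{j,n}\rangle+\mu_n\varepsilon_n,\tag{10}$$

$$\|v_{i,n}\|^2\le\langle z_n-z,J_Ev_{i,n}\rangle+\lambda_n\varepsilon_n.\tag{11}$$

**Proposition 3.2** *Algorithm 1 is well defined, and each $C_n$ is a closed convex set containing $S$. Moreover, for each $n$:*

*(i) every $z\in S$ satisfies (10) for all $j$ and (11) for all $i$;*

*(ii) $C_{n+1}$ consists of the points $z\in C_n$ that satisfy (10) for $j=j_n$ and (11) for $i=i_n$.*

*Proof* Suppose that $x_n$ is defined and that $C_n$ is a closed convex set containing $S$, as is the case for $n=0$. The inclusions (2) and (4) are solvable by Section 2. Take any solutions.

Since $y_{j,n}-Tz=T(x_n-z)-u_{j,n}$ and $t_{i,n}-z=(z_n-z)-v_{i,n}$, conditions (10) and (11) are equivalent to

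$$\langle y_{j,n}-Tz,J_Fu_{j,n}\rangle\ge-\mu_n\varepsilon_n\qquad\text{and}\qquad\langle t_{i,n}-z,J_Ev_{i,n}\rangle\ge-\lambda_n\varepsilon_n,$$

respectively. For $z\in S$, these are (7) at $(w,w^*)=(Tz,0)$ and (8) at $(w,w^*)=(z,0)$. This proves (i).

For $i=i_n$, the second inequality is the one displayed in the definition of $C_{n+1}$. By (9), the inequality defining $D_n$ is (10) for $j=j_n$, multiplied by $r_n$. This proves (ii).

By (i) and (ii), $C_{n+1}$ is a closed convex set containing $S$. So $x_{n+1}$ is defined, and the induction continues. □

We can now prove the main result, which contains Theorem 1.1.

**Theorem 3.3** *In the setting of (1), with $S\ne\emptyset$, assume (C1′) and (C2). Then every sequence $\{x_n\}$ produced by Algorithm 1 converges strongly to $P_Sx_0$.*

*Proof* By Proposition 3.2 and Lemma 3.1, $x_n\to p$ for some $p\in\bigcap_nC_n$. Fix any $s\in S$.

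**Step 1.** *We have $z_n\to p$, $u_{j,n}\to0$ and $v_{i,n}\to0$ for all $i$ and $j$.*

Since $p\in C_{n+1}$, inequality (10) holds with $z=p$ and $j=j_n$. By (5) and (C2),

$$\|u_{j_n,n}\|^2\le\|Tx_n-Tp\|^2+2\mu_n\varepsilon_n\to0.$$

By (9) and the choice of $j_n$, for every $j$,

$$\|T^*J_Fu_{j,n}\|\le r_n^{-1}\|x_n-z_n\|\le\|T\|\,\|u_{j_n,n}\|\to0.$$

As $\{r_n\}$ is bounded, it follows that $z_n\to p$. Also, (10) with $z=s$ gives, for every $j$,

$$\|u_{j,n}\|^2\le\|x_n-s\|\,\|T^*J_Fu_{j,n}\|+\mu_n\varepsilon_n\to0.\tag{12}$$

Finally, (11) holds with $z=p$ and $i=i_n$. By the choice of $i_n$ and (5), for every $i$,

$$\|v_{i,n}\|^2\le\|v_{i_n,n}\|^2\le\|z_n-p\|^2+2\lambda_n\varepsilon_n\to0.$$

**Step 2.** *We have $p=P_Sx_0$.*

By Step 1, $y_{j,n}\to Tp$ and $t_{i,n}\to p$. Since $\lambda_n,\mu_n\ge a$, the functionals $\mu_n^{-1}J_Fu_{j,n}$ and $\lambda_n^{-1}J_Ev_{i,n}$ tend to $0$ in norm, and (C2) gives $\varepsilon_n\to0$. Letting $n\to\infty$ in (7) and (8), with $(w,w^*)$ fixed, we get

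$$\langle w-Tp,w^*\rangle\ge0\ \text{ on }G(B_j),\qquad\langle w-p,w^*\rangle\ge0\ \text{ on }G(A_i).$$

Thus $p\in S$ by (6). Since $s\in C_n$, we have $\|x_n-x_0\|\le\|s-x_0\|$, and so $\|p-x_0\|\le\|s-x_0\|$. As $s\in S$ was arbitrary, $p=P_Sx_0$. □

*Remark 3.4* In [16, formula (15)], the limit $J_Fu_{j,n}\to0$ is inferred for all $j$ from $x_n-z_{j,n}\to0$ and the identity (9). Under (C1), these two facts alone give only $T^*J_Fu_{j,n}\to0$, and $T^*$ need not be bounded below. Inequality (12) supplies the missing justification.

The case $\varepsilon_n=0$ of Theorem 3.3 gives the exact method.

**Corollary 3.5** *Let $\varepsilon_n=0$ for all $n$, so that $y_{j,n}$ and $t_{i,n}$ are the values of the metric resolvents of $B_j$ and $A_i$ at $Tx_n$ and $z_n$, respectively. If $S\neq\emptyset$ and (C1′) holds, then $x_n\to P_Sx_0$ strongly.*

## 4 Applications

The three problems treated in [16, Section 4] are special cases of (1), so the lower bound on $r_n$ can be dropped for each of them. In each case, the solution set is assumed to be non-empty.

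### 4.1 Split minimum point problem

Let $f_i:E\to(-\infty,\infty]$ and $g_j:F\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Their subdifferentials are maximal monotone [10], and the null points of the subdifferentials are the minimizers. Take $A_i=\partial f_i$ and $B_j=\partial g_j$. Under (C1′) and (C2), Algorithm 1 converges strongly to the point nearest to $x_0$ among those $x$ such that $x$ minimizes every $f_i$ and $Tx$ minimizes every $g_j$.

### 4.2 Multiple-sets split feasibility problem

Let $f_i$ and $g_j$ be the indicator functions of non-empty closed convex sets $L_i\subset E$ and $K_j\subset F$. Take $\varepsilon_n=0$ and $\lambda_n=\mu_n=1$. Then $y_{j,n}=P_{K_j}Tx_n$ and $t_{i,n}=P_{L_i}z_n$. For every bounded sequence of positive numbers $r_n$, the iterates converge strongly to the metric projection of $x_0$ onto $\big(\bigcap_iL_i\big)\cap T^{-1}\big(\bigcap_jK_j\big)$.

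### 4.3 Split variational inequality problem

Let $K\subset X$ be non-empty, closed and convex, and let $V:K\to X^*$ be monotone and hemicontinuous. Write $N_K$ for the normal cone operator of $K$. The operator $V+N_K$, taken to be empty outside $K$, is maximal monotone [11]. Its null points are the $x\in K$ with $\langle y-x,Vx\rangle\ge0$ for all $y\in K$. If all $A_i$ and $B_j$ have this form and (C1′) and (C2) hold, then Algorithm 1 converges strongly to the solution of the split system of variational inequalities that is nearest to $x_0$.

## 5 An example

The upper bound on $r_n$ cannot be deleted from Theorem 3.3.

*Example 5.1* Let $E=F=\mathbb R$, let $T$ be the identity, and let $N=M=1$. Take $A_1=N_{[1,\infty)}$ and $B_1=N_{[-1,1]}$, so that $S=\{1\}$. With $h_n=1/(n+1)$, put

$$x_0=0,\qquad\lambda_n=\mu_n=1,\qquad\varepsilon_n=2h_n,\qquad r_n=1/h_n.$$

All parts of (C1) and (C2) hold except $\sup_nr_n<\infty$.

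Suppose that $x_n=0\in C_n$. For $(w,w^*)\in G(B_1)$ we have $(w-h_n)w^*\ge0$ and $w-h_n\ge-2$, so

$$(w-h_n)(w^*+h_n)\ge-2h_n.$$

Hence $y_{1,n}=h_n$ satisfies (2). This choice gives $z_n=1$, and then $t_n=1$ satisfies (4). We obtain $D_n=[h_n-2,\infty)$ and $C_{n+1}=C_n\cap D_n$. This set contains $0$, so $x_{n+1}=0$. Thus $x_n=0$ for all $n$, whereas $P_Sx_0=1$.

## References

1. Browder, F.E.: Nonlinear maximal monotone operators in Banach space. Math. Ann. **175**, 89–113 (1968)
2. Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. **5**, 159–180 (1997)
3. Burachik, R.S., Svaiter, B.F.: ε-Enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. **7**, 117–132 (1999)
4. Byrne, C., Censor, Y., Gibali, A., Reich, S.: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)
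5. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
6. Dadashi, V.: Shrinking projection algorithms for the split common null point problem. Bull. Aust. Math. Soc. **96**, 299–306 (2017)
7. Goebel, K., Reich, S.: Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings. Marcel Dekker, New York (1984)
8. Kimura, Y., Takahashi, W.: On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. J. Math. Anal. Appl. **357**, 356–363 (2009)
9. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
10. Rockafellar, R.T.: On the maximal monotonicity of subdifferential mappings. Pacific J. Math. **33**, 209–216 (1970)
11. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc. **149**, 75–88 (1970)
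12. Takahashi, S., Takahashi, W.: The split common null point problem and the shrinking projection method in Banach spaces. Optimization **65**, 281–287 (2016)
13. Takahashi, W.: The split common null point problem in Banach spaces. Arch. Math. **104**, 357–365 (2015)
14. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
15. Tsukada, M.: Convergence of best approximations in a smooth Banach space. J. Approx. Theory **40**, 301–309 (1984)
16. Tuyen, T.M., Ha, N.S., Thuy, N.T.T.: A shrinking projection method for solving the split common null point problem in Banach spaces. Numer. Algorithms **81**, 813–832 (2019)
17. Wang, F.: A new iterative method for the split common fixed point problem in Hilbert spaces. Optimization **66**, 407–415 (2017)
18. Zhou, Z., Tan, B., Li, S.: An inertial shrinking projection algorithm for split common fixed point problems. arXiv:2004.04321 (2020)
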